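# Gram AdaGrad: Row-wise Adaptive Regret Bounds for Nonconvex Factorized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-wise AdaGrad is used to train embedding tables, but its regret guarantee assumes convex losses. The losses of matrix factorization, softmax retrieval and distance-based embedding are convex only in the Gram matrix $XX^\top$ of the table $X$. In this work, we show that this weaker property suffices. We lift every row-wise proximal function to a convex function of the Gram matrix whose Bregman divergence dominates the original squared distance between tables. As a result, the regret bounds of row-wise adaptive methods, stated in terms of gradients with respect to $X$, can be attained against the global optimum of the nonconvex problem. If each loss involves at most $s$ rows, a deterministic algorithm attains the convex Row-AdaGrad bound up to a factor $O(\sqrt{1+\log s})$ and a stabilizer term. The factor does not depend on the number of rows, the embedding dimension or the horizon, and it is optimal for every $s$. The one-sided Shampoo bound transfers with an absolute constant. In contrast, Row-AdaGrad itself can suffer linear regret on these losses.

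## 1 Introduction

Adaptive optimizers choose their geometry from the gradients they observe. For AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010), this choice is justified by a regret bound for convex losses. Zhang, Yu and Zhao (2026) carry the argument over to matrix parameters through the row-wise proximal functions $\frac12\operatorname{Tr}(X^\top CX)$. On matrices with $m$ rows of norm at most one, their Row-AdaGrad satisfies, up to a stabilizer term,

$$R(T)\le 2\sqrt2\,\sum_{i=1}^m\sqrt{\sum_{t=1}^T\|G_{t,i,:}\|_2^2},\qquad G_t=\nabla f_t(X_t).\tag{1}$$

This bound suits embedding tables, because each row is charged only for its own gradients and the embedding dimension does not appear. Their experiment on matrix factorization indeed favors row-wise scaling. However, that problem is nonconvex, so (1) does not apply to it. It is not even clear that any algorithm can satisfy such a bound, since gradients vanish at saddle points while regret keeps growing there.

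One can restore convexity by optimizing over $Z=XX^\top$ (Hazan et al., 2012; Christiano, 2014), but the resulting guarantees are of a different kind. They are not row-wise, and they involve the gradient with respect to $Z$. That gradient can be large when $G_t$ is small, and it is unbounded for common distance-based losses.

In this work, we determine the cost of this nonconvexity. Suppose that each loss is a convex function of $XX^\top$ and involves at most $s$ rows. We give a deterministic algorithm, Gram-AdaGrad, whose regret against all tables with rows of norm at most one, in any embedding dimension, satisfies

$$R(T)\le O\big(\sqrt{1+\log s}\big)\sum_{i=1}^m\sqrt{\sum_{t=1}^T\|G_{t,i,:}\|_2^2}\;+\;O(1+\log s)\sum_{i=1}^m\delta_i .\tag{2}$$

The stabilizers $\delta_i$ bound the negative curvature of the losses. If row-wise Lipschitz constants replace the gradient norms, the stabilizers can be arbitrarily small (Theorem 2). No learner can improve the factor $\sqrt{\log s}$, even for minibatch matrix factorization with rank-one comparators (Theorem 3). More generally, the adaptive regret template transfers to any convex set of Gram matrices and any increasing sequence of row-wise metrics, diagonal or not (Theorem 1).

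Earlier work on reparameterization looks for a mirror map that reproduces gradient descent exactly, and the map $X\mapsto XX^\top$ falls outside that theory. We ask only for a mirror map whose curvature *dominates* the row-wise metric. It must also have small range and increase with the metric, so that the metric can be adapted online. We construct two such maps.

In summary, the row-wise regret bounds remain attainable on factorized models, but the update rule has to change. Our algorithms keep an $m\times m$ state, so they do not share the small memory footprint of Row-AdaGrad. For bounded $s$, an explicit multiplicative update costs $O(m^2)$ operations per round, plus a convex problem of constant size (Theorem 4).

## 2 Lifting Row-wise Proximal Functions

In this section, we define the class of losses and construct the two lifted proximal functions.

### 2.1 Gram-Convex Losses

A *table* is a real matrix with $m$ rows and any number of columns. For $C\succ0$, write $\|X\|_C^2=\operatorname{Tr}(X^\top CX)$. We use $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $A_S$ for the principal submatrix of $A$ on $S\subseteq[m]$.

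Let $\mathcal Z$ be a closed convex set of positive semidefinite matrices that contains a positive definite matrix. A table is *feasible* if $XX^\top\in\mathcal Z$. Tables with rows of norm at most one correspond to

$$\mathcal Z_{\rm row}=\{Z\succeq0:\ Z_{ii}\le1\text{ for all }i\}.$$

Other radii follow by rescaling.

**Definition 1 (Gram-convex loss).** A loss is *Gram-convex* if $f(X)=\ell(XX^\top)$ for a continuous convex function $\ell$ on the positive semidefinite cone. It has *active set* $S$ if $\ell(Z)$ depends only on $Z_S$.

Writing $x_i$ for the rows of $X$, the following losses are Gram-convex.

- Any convex function of $\langle x_i,x_j\rangle$ and $\|x_i\|^2,\|x_j\|^2$. Stacking users and items in one table gives regularized matrix factorization.
- The softmax loss $\ln\sum_{k\in J}e^{\langle x_i,x_k\rangle}-\langle x_i,x_j\rangle$ over a set $J$ of candidates.
- The stress $(\|x_i-x_j\|-d)^2$ and the contrastive loss $(d-\|x_i-x_j\|)_+^2$, for $d>0$. Both are convex, but not Lipschitz, in $Z_{ii}+Z_{jj}-2Z_{ij}$.
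- Sums of these over a minibatch.

At round $t$, the learner plays a feasible table $X_t$ and then receives a Gram-convex loss $f_t$ with active set $S_t$. The regret is

$$R(T)=\sum_{t=1}^Tf_t(X_t)-\inf_{X^*\text{ feasible}}\sum_{t=1}^Tf_t(X^*).$$

If $M$ is the symmetric gradient of $\ell$ at $Z=XX^\top$, then the gradient of $f$ is $G=2MX$. Hence $\|G\|_{C^{-1}}^2=4\operatorname{Tr}(C^{-1}MZM)$. This identifies the curvature that a proximal function of $Z$ should have.

**Definition 2 (Lift).** Let $C\succ0$ and $S\subseteq[m]$, where $C$ is diagonal or $S=[m]$. Let $\Psi$ be continuous and convex on the positive semidefinite cone, and smooth in its interior. We call $\Psi$ a *$\kappa$-lift of $C$ on $S$* if

$$\kappa\,\langle M,\Delta\rangle^2\le\operatorname{Tr}(C^{-1}MZM)\cdot\nabla^2\Psi(Z)[\Delta,\Delta]\tag{3}$$

for all positive definite $Z\in\mathcal Z$, all symmetric $\Delta$, and all symmetric $M$ that vanish outside $S\times S$.

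### 2.2 Entropic Proximal Function

Fix $\varepsilon>0$ and let $\phi(z)=z\ln(z/\varepsilon)-z+\varepsilon\ge0$. Define

$$\Psi^{\rm ent}_C(Z)=\operatorname{Tr}\big(C\,\phi(Z)\big).$$

Since $\phi(Z)\succeq0$, this function is nonnegative and nondecreasing in $C$. The next lemma does not require $C$ and $Z$ to commute.

**Lemma 1.** *For every $C\succ0$, the function $\Psi_C^{\rm ent}$ is a $1$-lift of $C$ on $[m]$.*

*Proof.* Let $Z\succ0$ and $J=(Z+\lambda I)^{-1}$. We differentiate the representation $z\ln z=\int_0^\infty\big(\frac{z}{1+\lambda}-1+\frac{\lambda}{z+\lambda}\big)d\lambda$ twice and obtain

$$\nabla^2\Psi_C^{\rm ent}(Z)[\Delta,\Delta]=\int_0^\infty\big\|C^{1/2}J\Delta J^{1/2}\big\|_F^2\;2\lambda\,d\lambda .$$

In particular, the function is convex. As $\lambda$ goes from $0$ to $\infty$, the matrix $\lambda J$ goes from $0$ to $I$, with derivative $J^2Z$. Therefore

$$\Delta=\int_0^\infty\frac{d}{d\lambda}\big(\lambda^2J\Delta J\big)d\lambda=\int_0^\infty\lambda\big(J\Delta J^2Z+ZJ^2\Delta J\big)d\lambda .$$

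Taking the inner product with $M$ gives

$$\langle M,\Delta\rangle=\int_0^\infty\big\langle C^{1/2}J\Delta J^{1/2},\;C^{-1/2}MZJ^{3/2}\big\rangle\,2\lambda\,d\lambda .$$

The Cauchy–Schwarz inequality and the identity $\int_0^\infty Z^2J^3\,2\lambda\,d\lambda=Z$ now yield (3). ∎

### 2.3 Power Proximal Function

On $\mathcal Z_{\rm row}$, the range of the entropic function grows like $\log m$. To replace this by $\log s$, we keep only the curvature that $s$ rows can detect. For $q\ge2$ and diagonal $C\succ0$, put $\alpha=1-1/q$ and $D=C^{1/(2\alpha)}$, and define

$$\Psi^{(q)}_C(Z)=(q-1)\operatorname{Tr}(CZ)+\operatorname{Tr}C-q\operatorname{Tr}\big[(DZD)^\alpha\big].$$

**Lemma 2.** *Let $\mathcal Z=\mathcal Z_{\rm row}$. Then $\Psi_C^{(q)}$ is a $\kappa$-lift of $C$ on every set of at most $s$ rows, with $\kappa=\alpha s^{-1/q}$. For $Z\in\mathcal Z_{\rm row}$, it is nondecreasing in each diagonal entry of $C$, and $0\le\Psi_C^{(q)}(Z)\le q\operatorname{Tr}C$.*

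The proof is in Appendix A.

**Remark 1.** For square $X$, the maximum of $\operatorname{Tr}(CXQ)$ over orthogonal $Q$ is the nuclear norm of $CX$. Hence

$$\Psi_C^{(2)}(XX^\top)=\min_{Q\text{ orthogonal}}\|XQ-I\|_C^2 .$$

The case $q=2$ is thus the row-wise proximal function of Zhang et al. (2026), centered at the identity and minimized over the rotations that leave every loss unchanged.

## 3 Following the Regularized Leader with Adaptive Lifted Proximal Functions

In this section, we turn the local inequality (3) into a regret bound in which the stability terms refer only to tables.

### 3.1 From Curvature to Distances between Tables

Let $B_\Psi(Z';Z)=\Psi(Z')-\Psi(Z)-\langle\nabla\Psi(Z),Z'-Z\rangle$ be the Bregman divergence of $\Psi$.

**Lemma 3.** *Let $\Psi$ be a $\kappa$-lift of $C$ on $S$. Let $Z,Z'\in\mathcal Z$, with $Z=XX^\top\succ0$. Then there is a table $Y$, of the same size as $X$ and equal to it outside the rows in $S$, such that*

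$$(YY^\top)_S=Z'_S\qquad\text{and}\qquad\kappa\|Y-X\|_C^2\le B_\Psi(Z';Z).$$

The proof is in Appendix B. The matrices $Z$ and $Z'$ need not be close, which is what allows losses that are not Lipschitz in $Z$.

### 3.2 A Template Regret Bound

After round $t$, the learner forms a *model* $\hat f_t(X)=\hat\ell_t(XX^\top)$. This is a Gram-convex function with active set $S_t$ such that $\hat f_t\le f_t$ and $\hat f_t(X_t)=f_t(X_t)$. Given proximal functions $\Psi_t$, the learner plays

$$Z_t\in\operatorname*{argmin}_{Z\in\mathcal Z}\Big\{\sum_{k<t}\hat\ell_k(Z)+\Psi_t(Z)\Big\},\qquad X_t=Z_t^{1/2}.\tag{4}$$

We use two models. One is $f_t$ itself. The other is the *linear model* $\hat\ell_t(Z)=\ell_t(Z_t)+\langle M_t,Z-Z_t\rangle$, where $M_t\in\partial\ell_t(Z_t)$ is symmetric. With $G_t=2M_tX_t$, the linear model satisfies

$$\hat f_t(X_t+E)=f_t(X_t)+\langle G_t,E\rangle+\operatorname{Tr}(E^\top M_tE).\tag{5}$$

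The iterates turn out to be positive definite. Thus $M_t$ exists, vanishes outside $S_t\times S_t$, and equals $\frac12G_tX_t^{-1}$. In particular, the linear model needs only the ordinary gradient $G_t$.

**Proposition 1.** *Let $0\prec C_1\preceq\dots\preceq C_T$, where $C_t$ is chosen before round $t$. Consider either of the following settings:*

- *$\Psi_t=\Psi^{\rm ent}_{C_t}$ and $\kappa=1$;*
- *$\Psi_t=\Psi^{(q)}_{C_t}$ with diagonal $C_t$, $\mathcal Z=\mathcal Z_{\rm row}$, $|S_t|\le s$ and $\kappa=\alpha s^{-1/q}$.*

*Then the iterates (4) exist and are positive definite. For every feasible $X^*$,*

$$\sum_{t=1}^T\big(f_t(X_t)-f_t(X^*)\big)\le\Psi_T(X^*X^{*\top})+\sum_{t=1}^T\omega_t,$$

*where*

$$\omega_t=\sup_{Y\in\mathbb R^{m\times m}\text{ feasible}}\Big\{\hat f_t(X_t)-\hat f_t(Y)-\kappa\|Y-X_t\|_{C_t}^2\Big\}.$$

The proof is in Appendix C. The term $\omega_t$ is exactly the stability term that a quadratic row-wise proximal function would produce on a convex problem. This gives a general transfer principle. We write $\ln_+=\max\{\ln,0\}$.

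**Theorem 1.** *Run (4) on any $\mathcal Z$ with linear models and $\Psi_t=\Psi_{C_t}^{\rm ent}$, where $0\prec C_1\preceq\dots\preceq C_T$. If $M_t\succeq-\frac12C_t$ for all $t$, then every feasible $X^*$ satisfies*

$$\sum_{t=1}^T\big(f_t(X_t)-f_t(X^*)\big)\le\ln_+\!\Big(\frac{\|X^*\|_{\rm op}^2}{\varepsilon}\Big)\|X^*\|_{C_T}^2+\varepsilon\operatorname{Tr}C_T+\frac12\sum_{t=1}^T\|G_t\|_{C_t^{-1}}^2 .$$

*Proof.* By (5),

$$\omega_t\le\sup_E\big\{-\langle G_t,E\rangle-\tfrac12\|E\|_{C_t}^2\big\}=\tfrac12\|G_t\|_{C_t^{-1}}^2 .$$

Moreover, $\phi(Z)\preceq\ln_+(\|Z\|_{\rm op}/\varepsilon)Z+\varepsilon I$. Now apply Proposition 1. ∎

For convex losses, dual averaging with the same metrics gives $\frac12\|X^*\|_{C_T}^2+\frac12\sum_t\|G_t\|^2_{C_t^{-1}}$. Nonconvexity therefore leaves the gradient term unchanged. On the spectral-norm ball, the logarithm also disappears, and we recover the bound of one-sided Shampoo (Xie et al., 2025; An et al., 2025).

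**Corollary 1.** *Let $\mathcal Z=\{0\preceq Z\preceq I\}$ and $\|M_t\|_{\rm op}\le\beta$. With $\varepsilon=1$ and $C_t=(4\beta^2I+\sum_{k<t}G_kG_k^\top)^{1/2}$,*

$$R(T)\le2\operatorname{Tr}\Big[\Big(\sum_{t=1}^TG_tG_t^\top\Big)^{1/2}\Big]+2\beta m .$$

*Proof.* The matrices $C_t$ are nondecreasing and satisfy $C_t\succeq2\beta I$, so Theorem 1 applies. Let $U_t=\sum_{k\le t}G_kG_k^\top$. Since $\|G_t\|_{\rm op}\le2\beta$, we have $C_t^2\succeq U_t$. For $\gamma>0$, operator monotonicity of the square root and concavity of its trace give

$$\operatorname{Tr}\big(G_t^\top(C_t^2+\gamma I)^{-1/2}G_t\big)\le2\operatorname{Tr}(U_t+\gamma I)^{1/2}-2\operatorname{Tr}(U_{t-1}+\gamma I)^{1/2}.$$

Summing and letting $\gamma\to0$ gives $\sum_t\|G_t\|^2_{C_t^{-1}}\le2\operatorname{Tr}U_T^{1/2}$. Finally, $\operatorname{Tr}C_T\le2\beta m+\operatorname{Tr}U_T^{1/2}$. ∎

## 4 Deriving Gram-AdaGrad

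In this section, we take $\mathcal Z=\mathcal Z_{\rm row}$ and $|S_t|\le s$. We derive the algorithm from the power proximal function and show that its guarantee is optimal.

### 4.1 Regret Analysis with Diagonal Metrics

Fix stabilizers $\delta_1,\dots,\delta_m>0$. We assume that round $t$ supplies a model and numbers $g_{t,i}\ge0$ such that, for every feasible square $Y$,

$$\hat f_t(X_t)-\hat f_t(Y)\le\sum_{i=1}^m\big(g_{t,i}r_i+\delta_ir_i^2\big),\qquad r_i=\|Y_{i,:}-X_{t,i,:}\|_2 .\tag{6}$$

This holds in two natural cases.

**(a) Gradient feedback.** Use the linear model and $g_{t,i}=\|G_{t,i,:}\|_2$. By (5), condition (6) holds whenever $M_t\succeq-\operatorname{Diag}(\delta)$. For a $1$-Lipschitz function of one inner product $\langle x_i,x_j\rangle$ with $i\ne j$, the value $\delta_i=\frac12$ suffices.

**(b) Lipschitz losses.** Use $\hat f_t=f_t$, and let $g_{t,i}$ be a Lipschitz constant of $f_t$ in row $i$ on feasible tables. Then (6) holds for arbitrarily small $\delta_i$.

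Let $V_{t,i}=\sum_{k\le t}g_{k,i}^2$. We choose $C_t=\operatorname{Diag}(c_t)$ so that one part of $\kappa c_{t,i}$ cancels the curvature term in (6) and the other part is the Row-AdaGrad scale:

$$\kappa\,c_{t,i}=\delta_i+\sqrt{V_{t-1,i}}\big/\eta .$$

Since $r_i\le2$, the stability term separates across rows:

$$\omega_t\le\sum_{i=1}^m\omega_{t,i},\qquad\omega_{t,i}=\max_{0\le r\le2}\Big\{g_{t,i}r-\frac{\sqrt{V_{t-1,i}}}{\eta}r^2\Big\}.$$

Abbreviate $g=g_{t,i}$, $u=\sqrt{V_{t-1,i}}$ and $u'=\sqrt{V_{t,i}}$. Then $\omega_{t,i}\le2g$ and $u\,\omega_{t,i}\le\eta g^2/4$. Because $u+u'\le2u+g$,

$$(u+u')\,\omega_{t,i}\le\Big(\frac\eta2+2\Big)g^2=\Big(\frac\eta2+2\Big)(u'-u)(u'+u).$$

Hence $\omega_{t,i}\le(\eta/2+2)(u'-u)$, which telescopes over $t$. Put

$$\theta=\frac q\kappa=\frac{q^2}{q-1}\,s^{1/q}.$$

Proposition 1 and Lemma 2 now give

$$R(T)\le\Big(\frac\theta\eta+\frac\eta2+2\Big)\sum_{i=1}^m\sqrt{V_{T,i}}+\theta\sum_{i=1}^m\delta_i .$$

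The two terms involving $\eta$ balance at $\eta=\sqrt{2\theta}$. This yields the following algorithm and theorem.

> **Algorithm 1: Gram-AdaGrad**
>
> **Input:** sparsity $s$, exponent $q\ge2$, stabilizers $\delta_i>0$.
>
> **Initialize:** $\kappa=(1-1/q)s^{-1/q}$, $\eta=\sqrt{2q/\kappa}$ and $V_{0,i}=0$.
>
> **For** $t=1,\dots,T$:
> 1. Set $c_{t,i}=(\delta_i+\sqrt{V_{t-1,i}}/\eta)/\kappa$ and $C_t=\operatorname{Diag}(c_t)$.
> 2. Solve the convex problem (4) over $\mathcal Z_{\rm row}$ with $\Psi_t=\Psi^{(q)}_{C_t}$, and play $X_t=Z_t^{1/2}$.
> 3. Receive the loss, and form a model $\hat f_t$ and numbers $g_{t,i}$ satisfying (6).
> 4. Set $V_{t,i}=V_{t-1,i}+g_{t,i}^2$.

**Theorem 2.** *For every sequence of Gram-convex losses with at most $s$ active rows each, Algorithm 1 satisfies*

$$R(T)\le\big(2+\sqrt{2\theta}\big)\sum_{i=1}^m\sqrt{\sum_{t=1}^Tg_{t,i}^2}\;+\;\theta\sum_{i=1}^m\delta_i .$$

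*The choice $q=2+\ln s$ gives $\theta\le e(4+\ln s)$, and the choice $q=2$ gives $\theta=4\sqrt s$.*

The first estimate of $\theta$ uses $q^2/(q-1)\le q+2$. In case (a), the theorem is the bound (2).

**Remark 2.** For losses on a single user–item pair, $s=q=2$ gives a leading constant below $5.4$. This is less than twice the constant in the convex bound (1). By Remark 1, the iterates can then be taken to be

$$X_t\in\operatorname*{argmin}_{X\in\mathbb R^{m\times m}\text{ feasible}}\Big\{\sum_{k<t}\hat f_k(X)+\|X-I\|_{C_t}^2\Big\}.$$

The proximal function and the form of the scaling are those of Row-AdaGrad. The differences are the full-rank center and the fact that past losses are not linearized in $X$.

### 4.2 The Factor $\sqrt{\log s}$ Is Necessary

For convex losses, (1) holds however many rows are active. For Gram-convex losses, this is impossible.

**Theorem 3.** *Let $2\le s\le m$ and $d=\lfloor\log_2s\rfloor$, and let $T$ be a multiple of $d$. For every randomized learner, playing tables of any width, there is a sequence of minibatch matrix factorization losses, linear in $Z$ and with at most $s$ active rows, such that*

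$$\mathbb E\,R(T)\ge\sqrt{d/8}\cdot2^d\sqrt T,\qquad\text{while}\qquad\sum_{i=1}^m\sqrt{\sum_{t=1}^Tg_{t,i}^2}\le2^d\sqrt T$$

*in both cases (a) and (b). These losses satisfy $M_t\succeq-\frac12I$.*

*Proof.* Index $2^d$ rows by $u\in\{0,1\}^d$. Rows of even parity are users and the others are items. Split the rounds into $d$ phases of length $T/d$. In phase $j$, use

$$f_t(X)=\xi_t\sum_{u:\,u_j=0}\langle x_u,x_{u+e_j}\rangle,$$

where the $\xi_t$ are independent uniform signs. Each row occurs in one pair. Its gradient norm and its Lipschitz constant are therefore at most one, and $\|M_t\|_{\rm op}=\frac12$.

The learner's expected loss is zero. Let $\Sigma_j$ be the sum of the signs in phase $j$, and choose $\sigma_j\in\{\pm1\}$ with $\sigma_j\Sigma_j=-|\Sigma_j|$. The one-column table $x_u^*=\prod_j\sigma_j^{u_j}$ has total loss $-2^{d-1}\sum_j|\Sigma_j|$.

Khintchine's inequality gives $\mathbb E|\Sigma_j|\ge\sqrt{T/(2d)}$ (Szarek, 1976). The expected regret is thus at least $2^{d-1}\sqrt{dT/2}$, and some fixed sign sequence attains this value. ∎

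Letting $T\to\infty$ shows that no additive term independent of $T$ can compensate for a smaller leading factor. The optimal factor in (2) is therefore $\Theta(\sqrt{\log s})$ for all $2\le s\le m$.

### 4.3 Row-AdaGrad Can Have Linear Regret: An Example

We next show that the update rule does have to change.

**Proposition 2.** *For every step size $\eta>0$ and stabilizer $\delta>0$, there is a periodic sequence of Gram-convex losses on one row with the following property. From any feasible initial table, Row-AdaGrad has regret $\Omega(T)$, while the right side of (1) stays bounded.*

*Proof.* Let $x$ be the row. Row-AdaGrad projects $x_t-\eta G_t/h_t$ onto the unit ball, where $h_t=\delta+\sqrt{V_t}$ and $V_t=\sum_{k\le t}\|G_k\|^2$. Put

$$b=\min\{\delta/2,\ \delta/(4\eta)\},\qquad\bar h=2\delta e^{16/\eta^2},\qquad\gamma=\eta b/\bar h .$$

Use the loss $b(1-\gamma)\|x\|^2$ in odd rounds and $-b\|x\|^2$ in even rounds. The numbers $a_t=2\eta b/h_t\le\frac12$ are nonincreasing. Since $\|G_t\|\le\delta$, we also have $h_t^2\le4(\delta^2+V_{t-1})$.

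If $k$ is odd and $a_k\ge2\gamma$, then

$$\|x_{k+2}\|\le(1-a_k+a_k\gamma)(1+a_k)\|x_k\|\le(1-a_k^2/4)\|x_k\| .\tag{7}$$

Moreover, $\|G_j\|^2/h_j^2\le a_k^2\|x_k\|/\eta^2$ for $j\in\{k,k+1\}$.

Let $t$ be odd, and suppose that $a_k\ge2\gamma$ for all odd $k<t$. Telescoping (7) gives $\sum_{j<t}\|G_j\|^2/h_j^2\le8/\eta^2$, so

$$\ln\Big(1+\frac{V_{t-1}}{\delta^2}\Big)\le\sum_{j<t}\frac{\|G_j\|^2}{\delta^2+V_{j-1}}\le\frac{32}{\eta^2}.$$

Hence $h_t\le\bar h$, which means that $a_t\ge2\gamma$. By induction, (7) holds for every odd $k$, and $x_t\to0$ geometrically. The learner's total loss and $V_T$ remain bounded. A unit vector, however, has total loss $-b\gamma T/2+O(1)$. ∎

### 4.4 An Explicit Multiplicative Update

Algorithm 1 solves a convex problem over $m\times m$ matrices in every round. In embedding models, the active set is usually known before the prediction, and only the active rows need to have norm at most one. In that protocol, the case $q=2$ has an explicit counterpart.

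> **Algorithm 2: Multiplicative Gram-AdaGrad**
>
> **Input:** sparsity $s$ and a bound $\beta\ge\|M_t\|_{\rm op}$.
>
> **Initialize:** $A=C=\Lambda=2\beta s^{3/4}I$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $S_t$. Add to both $A$ and $\Lambda$ the nonnegative diagonal matrix, supported on $S_t$, that minimizes the resulting value of $\operatorname{Tr}(CA^{-1}C)+\operatorname{Tr}\Lambda$.
> 2. Play $X_t=A^{-1}C$ and receive $M_t$, with $G_t=2M_tX_t$.
> 3. Set $A\leftarrow A+M_t$.
> 4. For each $i\in S_t$, increase $C_{ii}^2$ by $\frac14\sqrt s\,\|G_{t,i,:}\|_2^2$.

In terms of the table, step 3 is

$$X\leftarrow X\big(I+\tfrac12C^{-1}G\big)^{-1},$$

a multiplicative version of the Row-AdaGrad step $X\leftarrow X-\frac12C^{-1}G$.

**Theorem 4.** *In Algorithm 2, the active rows of $X_t$ have norm at most one, and*

$$R(T)\le4s^{1/4}\sum_{i=1}^m\sqrt{\sum_{t=1}^T\|G_{t,i,:}\|_2^2}\;+\;4s^{3/4}\beta m .$$

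*A round costs $O(m^2s)$ arithmetic operations and one convex minimization in at most $s$ variables.*

The proof is in Appendix D.

## 5 Applications

### 5.1 Matrix Factorization and Distance-Based Embedding

Suppose that each loss is Gram-convex, involves two rows, and is $L$-Lipschitz in each of them on feasible tables. Let $T_i$ be the number of rounds involving row $i$. Case (b) of Theorem 2, with $q=2$ and sufficiently small stabilizers, gives

$$R(T)\le5.4\,L\sum_{i=1}^m\sqrt{T_i}.$$

This covers rating losses, and also the stress and contrastive losses, whose gradients in $Z$ are unbounded. There is no logarithmic factor, and the frequencies $T_i$ need not be known.

The bound is optimal up to a constant for every fixed sequence of user–item pairs. To see this, take $f_t=L\xi_t\langle x_{i_t},x_{j_t}\rangle$ with random signs. Set every item to the scalar $1$ and every user to its best sign. The expected regret is at least $L\sum_{\text{users }i}\sqrt{T_i/2}$. The same holds with users and items exchanged, so it is at least $L\sum_i\sqrt{T_i/8}$.

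### 5.2 Global Rates for Stochastic Training

Let the losses be independent and identically distributed, with mean $F$. Assume that $G_t$ is an unbiased estimate of $\nabla F(X_t)$ whose $i$-th row has variance at most $\sigma_i^2$. Assume also the row-wise smoothness condition

$$F(X+E)\le F(X)+\langle\nabla F(X),E\rangle+\tfrac12\sum_iL_i\|E_{i,:}\|_2^2\qquad\text{for all }X,E\in\mathbb R^{m\times m}.$$

**Corollary 2.** *Suppose that a feasible table attains the unconstrained minimum $F^*$. Run Algorithm 1 in case (a), and let $\bar X\bar X^\top=\frac1T\sum_tZ_t$. With $a=2+\sqrt{2\theta}$,*

$$\mathbb EF(\bar X)-F^*\le\frac{2a\sum_i\sigma_i}{\sqrt T}+\frac{2a^2\sum_iL_i+2\theta\sum_i\delta_i}{T}.$$

*Proof.* Smoothness gives $\sum_i\|\nabla F(X)_{i,:}\|^2/L_i\le2(F(X)-F^*)$. Let $\mathcal E=\sum_t\mathbb E[F(X_t)-F^*]$. By Theorem 2 and the Jensen and Cauchy–Schwarz inequalities,

$$\mathcal E\le a\sqrt T\sum_i\sigma_i+a\sqrt{2\mathcal E\sum_iL_i}+\theta\sum_i\delta_i .$$

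The middle term is at most $\mathcal E/2+a^2\sum_iL_i$. Finally, Gram-convexity gives $\mathbb EF(\bar X)-F^*\le\mathcal E/T$. ∎

This is the form of the AdaGrad rate for smooth convex problems. Here it bounds the distance to the global minimum value of a nonconvex objective.

## 6 Related Work

Row-wise proximal functions and the bound (1) are taken from Zhang et al. (2026), who build on AdaGrad. Full row-wise metrics are analyzed by Xie et al. (2025), An et al. (2025) and Jiang et al. (2026). These regret bounds assume convexity in $X$, and the nonconvex results in this line concern stationary points. For general nonconvex Lipschitz losses, Suggala and Netrapalli (2020) obtain $\sqrt T$ regret with a global optimization oracle and a polynomial dependence on the dimension.

Online learning over positive semidefinite matrices goes back to matrix multiplicative weights (Tsuda et al., 2005; Arora and Kale, 2007). For Lipschitz losses of one entry, Hazan et al. (2012) obtain regret $O(\sqrt{mT\log m})$ against tables with bounded rows. Christiano (2014) removes the logarithm with a log-determinant regularizer, and Moridomi et al. (2018) treat sparse loss matrices. Technically, the closest work is that of Allen-Zhu et al. (2015), who prove local-norm bounds for matrix entropy and power regularizers. Their regularizers correspond to a fixed scalar $C$, and their analysis restricts the size of the gradient in $Z$. To our knowledge, the lifts of general time-varying metrics, the bounds in Theorems 1 and 2, and the sharp dependence on $s$ are new.

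A separate line of work identifies reparameterized gradient descent with mirror descent (Amid and Warmuth, 2020) and derives regret bounds from this (Ghai et al., 2022). The equivalence holds for commuting parameterizations (Li et al., 2022), which do not include $XX^\top$. For the related problem of online PCA, recent preprints show that Oja's factorized update can have linear regret (arXiv:2612.14446) and give a nearly optimal algorithm with linear memory (arXiv:2612.21107).

Several of our tools have known precedents. For $C=I$, Lemma 1 is the comparison between the Bogoliubov–Kubo–Mori and Bures metrics (Petz, 1996). In the same case, Lemma 3 applied to the entropy says that relative entropy dominates the squared Bures distance. The trace in the power proximal function has the sandwiched form of Müller-Lennert et al. (2013), and Remark 1 uses the Procrustes formula for the Bures distance (Bhatia et al., 2019).

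Proposition 1 follows the usual analysis of regularized leaders (McMahan, 2017), with models in the sense of Asi and Duchi (2019). The treatment of delayed scales adapts an idea of Orabona and Pál (2018). Algorithm 2 uses a weighted form of the barrier of Batson et al. (2012) and, like Hazan et al. (2012), enforces constraints only on the active rows.

## 7 Conclusion

We have shown that row-wise adaptive regret bounds can be attained, against the global optimum, for losses that are convex only in the Gram matrix. For the Row-AdaGrad bound, the cost is a factor $\Theta(\sqrt{\log s})$ when $s$ rows are active per round. For the one-sided Shampoo bound, it is a constant. Our algorithms use $m\times m$ matrices, and the analysis assumes that their convex subproblems are solved exactly. We have not evaluated them empirically, and we leave open whether (2) can be attained for all Gram-convex losses with the memory of a narrow table.

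## Appendix

We use three standard facts (Bhatia, 1997, Chapter V). Let $0<p\le1$.

- **(F1)** If $0\preceq A\preceq B$, then $A^p\preceq B^p$.
- **(F2)** If $A\succeq0$, then $(A^p)_S\preceq(A_S)^p$.
- **(F3)** In an eigenbasis of $K$, with eigenvalues $k_a$, the second derivative of $\operatorname{Tr}\varphi(K)$ in a symmetric direction $E$ is $\sum_{a,b}\frac{\varphi'(k_a)-\varphi'(k_b)}{k_a-k_b}E_{ab}^2$. The quotient means $\varphi''(k_a)$ when $k_a=k_b$.

### A Proof of Lemma 2

**Curvature.** Let $Z\succ0$, and put $K=DZD$, $E=D\Delta D$ and $N=D^{-1}MD^{-1}$. Then $\langle M,\Delta\rangle=\langle N,E\rangle$. Work in an eigenbasis of $K$ and write $u_a=k_a^{1/q}$. By (F3),

$$\nabla^2\Psi_C^{(q)}(Z)[\Delta,\Delta]=\sum_{a,b}\frac{q\alpha\,(u_a-u_b)}{u_au_b\,(u_a^q-u_b^q)}E_{ab}^2 .$$

This is nonnegative, so $\Psi_C^{(q)}$ is convex. Since $u\mapsto u^{q-1}$ is convex, the trapezoid inequality gives

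$$\frac{u_a^q-u_b^q}{q(u_a-u_b)}\le\frac{u_a^{q-1}+u_b^{q-1}}2 .$$

Each coefficient in the sum is therefore at least $2\alpha/(k_au_b+k_bu_a)$. By Cauchy–Schwarz,

$$\alpha\langle N,E\rangle^2\le\operatorname{Tr}\big(NKNK^{1/q}\big)\cdot\nabla^2\Psi_C^{(q)}(Z)[\Delta,\Delta].$$

Now return to the standard basis, and let $Z\in\mathcal Z_{\rm row}$ and $|S|\le s$. The matrix $NKN=D^{-1}MZMD^{-1}$ is positive semidefinite and vanishes outside $S\times S$. Since $\operatorname{Tr}Z_S\le s$, we have $K_S\preceq sD_S^2$. By (F2) and (F1),

$$(K^{1/q})_S\preceq(K_S)^{1/q}\preceq s^{1/q}D_S^{2/q}.$$

Using $D^{2/q-2}=C^{-1}$, we obtain $\operatorname{Tr}(NKNK^{1/q})\le s^{1/q}\operatorname{Tr}(C^{-1}MZM)$. This proves (3) with $\kappa=\alpha s^{-1/q}$.

**Monotonicity and range.** Write $C=\operatorname{Diag}(c)$. For $Z\succ0$,

$$\frac{\partial K}{\partial c_i}=\frac{e_ie_i^\top K+Ke_ie_i^\top}{2\alpha c_i}.$$

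Hence, by (F2),

$$\frac{\partial}{\partial c_i}\operatorname{Tr}K^\alpha=\frac{(K^\alpha)_{ii}}{c_i}\le\frac{(K_{ii})^\alpha}{c_i}=Z_{ii}^\alpha .$$

It follows that $\partial\Psi_C^{(q)}/\partial c_i\ge(q-1)Z_{ii}+1-qZ_{ii}^\alpha$, which is nonnegative by the weighted arithmetic–geometric mean inequality. The function is homogeneous of degree one in $c$, so it is also nonnegative. Both properties extend to singular $Z$ by continuity. The upper bound follows from $\operatorname{Tr}(CZ)\le\operatorname{Tr}C$ on $\mathcal Z_{\rm row}$. ∎

### B Proof of Lemma 3

Let $\Delta=Z'-Z$, $Z_\tau=Z+\tau\Delta$ and $W_\tau=(Z_\tau)_S$. For $0\le\tau<1$, the matrix $Z_\tau$ is positive definite and lies in $\mathcal Z$.

**A path of tables.** Define

$$v(\tau)^2=\max_M\big\{\langle M,\Delta_S\rangle-\operatorname{Tr}(C_S^{-1}MW_\tau M)\big\},\qquad v(\tau)\ge0,\tag{8}$$

where $M$ ranges over symmetric matrices indexed by $S$. The objective is a strictly concave quadratic. Its maximizer $M_\tau$ depends continuously on $\tau$ and satisfies

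$$C_S^{-1}M_\tau W_\tau+W_\tau M_\tau C_S^{-1}=\Delta_S,\qquad v(\tau)^2=\operatorname{Tr}(C_S^{-1}M_\tau W_\tau M_\tau)=\tfrac12\langle M_\tau,\Delta_S\rangle .$$

Let $Y_0$ consist of the rows of $X$ in $S$, and solve the linear equation $\dot Y_\tau=C_S^{-1}M_\tau Y_\tau$ on $[0,1)$. Both $Y_\tau Y_\tau^\top$ and $W_\tau$ solve

$$\dot W=C_S^{-1}M_\tau W+WM_\tau C_S^{-1}$$

with the same initial value, so they are equal. Consequently $\|\dot Y_\tau\|_{C_S}=v(\tau)$.

**Its speed.** Apply (3) at $Z_\tau$ to $M_\tau$, extended by zeros. This gives $\nabla^2\Psi(Z_\tau)[\Delta,\Delta]\ge4\kappa\,v(\tau)^2$. Put $w(\tau)=\sqrt{1-\tau}\,v(\tau)$. Taylor's formula extends to $\tau=1$ by continuity of $\Psi$ and monotone convergence, and it yields

$$B_\Psi(Z';Z)=\int_0^1(1-\tau)\,\nabla^2\Psi(Z_\tau)[\Delta,\Delta]\,d\tau\ge4\kappa\int_0^1w^2\,d\tau .\tag{9}$$

**Its length.** Rescaling $M$ shows that $w(\tau)^2$ is the maximum in (8) with $W_\tau$ replaced by

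$$\frac{W_\tau}{1-\tau}=Z_S+\frac\tau{1-\tau}Z'_S .$$

This matrix is nondecreasing in $\tau$, so $w$ is nonincreasing. Chebyshev's integral inequality for oppositely ordered functions, followed by Cauchy–Schwarz, gives

$$\int_0^1v\,d\tau=\int_0^1\frac{w}{\sqrt{1-\tau}}\,d\tau\le2\int_0^1w\,d\tau\le2\Big(\int_0^1w^2\,d\tau\Big)^{1/2}.$$

The path thus has finite length and converges to some $Y_1$ with $Y_1Y_1^\top=Z'_S$. By (9), $\kappa\|Y_1-Y_0\|_{C_S}^2\le B_\Psi(Z';Z)$. Replacing the rows of $X$ in $S$ by $Y_1$ gives the required table. ∎

### C Proof of Proposition 1

Put $\Psi_{T+1}=\Psi_T$ and $F_t=\sum_{k<t}\hat\ell_k+\Psi_t$. In both settings, $0\le\Psi_1\le\dots\le\Psi_{T+1}$ on $\mathcal Z$.

**The iterates.** In the power setting, a minimizer exists by compactness. In the entropic setting, it exists because $\Psi_t$ grows superlinearly and each model has an affine minorant.

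Suppose that a minimizer $Z$ has a unit vector $v$ in its kernel. Take a positive definite $Z^\circ\in\mathcal Z$ and let $h(\tau)=\Psi_t(Z+\tau(Z^\circ-Z))$. By Lemma 1, or by Lemma 2 with $s=m$, inequality (3) holds on $[m]$ with a positive constant. Taking $M=vv^\top$ gives $h''(\tau)\ge c/\tau$ for some $c>0$. Hence

$$\frac{h(\tau)-h(0)}\tau\le h'(\tau)\to-\infty\qquad\text{as }\tau\downarrow0 .$$

By convexity, the models increase by at most $O(\tau)$ along this segment. This contradicts minimality, so $Z_t\succ0$.

**One step.** The optimality of $Z_t$ and the convexity of the models give

$$F_t(Z)\ge F_t(Z_t)+B_{\Psi_t}(Z;Z_t)\qquad\text{for all }Z\in\mathcal Z.$$

Apply Lemma 3 to $Z_t$, $Z_{t+1}$ and $X_t$. Take $S=[m]$ in the entropic setting and $S=S_t$ in the power setting. In both cases the resulting table $Y$ is feasible and satisfies $\hat f_t(Y)=\hat\ell_t(Z_{t+1})$. Therefore

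$$\begin{aligned}F_{t+1}(Z_{t+1})&\ge F_t(Z_{t+1})+\hat\ell_t(Z_{t+1})\\&\ge F_t(Z_t)+\kappa\|Y-X_t\|_{C_t}^2+\hat f_t(Y)\\&\ge F_t(Z_t)+f_t(X_t)-\omega_t .\end{aligned}$$

**Summation.** We sum over $t$ and use $F_1(Z_1)\ge0$. This gives

$$\sum_{t=1}^T\big(f_t(X_t)-\omega_t\big)\le F_{T+1}(Z_{T+1})\le F_{T+1}(X^*X^{*\top})\le\sum_{t=1}^Tf_t(X^*)+\Psi_T(X^*X^{*\top}).\qquad∎$$

### D Proof of Theorem 4

Let $\Phi=\operatorname{Tr}(CA^{-1}C)+\operatorname{Tr}\Lambda$. Initially $\Phi=4s^{3/4}\beta m$. We prove by induction that $A\succ0$, and we bound the change of $\Phi$ in one round. We drop the index $t$ and write $c_i=C_{ii}$ and $g_i=\|G_{i,:}\|_2$.

**Step 1.** The minimum is attained, since $\Phi\ge\operatorname{Tr}\Lambda$, and this step does not increase $\Phi$. The derivative of $\Phi$ in the $i$-th added entry is $1-\|(A^{-1}C)_{i,:}\|_2^2$. It is nonnegative at the minimizer, so the active rows of $X=A^{-1}C$ have norm at most one.

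Let $K=CA^{-1}C\succ0$. Then $K^2=CXX^\top C$, so $(K^2)_S\preceq sC_S^2$. By (F2) and (F1), $K_S\preceq\sqrt s\,C_S$. Thus

$$(A^{-1})_S\preceq\sqrt s\,C_S^{-1},\qquad(A^{-1})_{ii}=X_{ii}/c_i\le1/c_i\quad(i\in S).\tag{10}$$

**Step 3.** Let $P$ be the coordinate projection onto $S$. Since $c_i\ge2\beta\sqrt s$, (10) gives

$$\|A^{-1/2}PA^{-1/2}\|_{\rm op}=\|(A^{-1})_S\|_{\rm op}\le\frac1{2\beta}.$$

As $M\succeq-\beta P$, the new matrix $A'=A+M$ satisfies $A'\succeq A/2\succ0$. We use the identity

$$A'^{-1}=A^{-1}-A^{-1}MA^{-1}+A^{-1}MA'^{-1}MA^{-1}.$$

Together with (10), it shows that $\Phi$ changes by

$$-\langle M,XX^\top\rangle+\tfrac14\operatorname{Tr}(G^\top A'^{-1}G)\le-\langle M,XX^\top\rangle+\frac{\sqrt s}2\sum_i\frac{g_i^2}{c_i}.$$

**Step 4.** By (10), $\Phi$ increases by

$$\frac{\sqrt s}4\sum_ig_i^2(A'^{-1})_{ii}\le\frac{\sqrt s}2\sum_i\frac{g_i^2}{c_i}.$$

**Summation.** Let $V_{t,i}=\sum_{k\le t}g_{k,i}^2$. Since $g_{t,i}\le2\beta\sqrt s$, the scale used in round $t$ satisfies $c_{t,i}\ge\frac12s^{1/4}\sqrt{V_{t,i}}$. Hence $\sum_tg_{t,i}^2/c_{t,i}\le4s^{-1/4}\sqrt{V_{T,i}}$, and

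$$\sum_{t=1}^T\langle M_t,X_tX_t^\top\rangle+\Phi_{\rm final}\le4s^{3/4}\beta m+4s^{1/4}\sum_i\sqrt{V_{T,i}} .$$

At the end, $A=\Lambda+\sum_tM_t\succ0$, where $\Lambda$ is nonnegative and diagonal. For every $Z^*\in\mathcal Z_{\rm row}$, it follows that

$$\Phi_{\rm final}\ge\operatorname{Tr}\Lambda\ge\langle\Lambda,Z^*\rangle\ge-\sum_t\langle M_t,Z^*\rangle .$$

The regret bound now follows from the convexity of the $\ell_t$.

**Cost.** Both changes to $A$ are supported on $S\times S$, so the Woodbury identity maintains $A^{-1}$ in $O(m^2s)$ operations. By the same identity, the objective in step 1 is determined, up to a constant, by the two matrices $(A^{-1})_S$ and $(A^{-1}C^2A^{-1})_S$, each of order at most $s$. ∎
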